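# EFFICIENT STOCHASTIC APPROXIMATION WITH MINIMAL MEMORY; THE RM CASE

Claude

*Autonomous unpublished manuscript*

Fabian (1973) gave a Robbins–Monro procedure which attains the information bound when the error density is unknown, symmetric, unimodal and smooth. This paper shows that, if the regression function has a positive derivative at its root, the bound is attained for every symmetric error distribution by one procedure which has only $S_n$ possible states after $n$ observations, provided $S_n/n\to\infty$. The rules may depend on $n$ and be randomized. For non-decreasing $S_n$ the condition is also necessary, even if the regression is linear with known slope and the errors are standard normal. In that case $o(n)$ states do not even permit the rate $n^{-1/2}$.

**1. Introduction.** The root $\theta$ of a function $f$ is to be found from observations $Y_n=f(X_n)+V_n$ at levels $X_n$ which we may choose. For independent errors with variance $\sigma^2$, the method of Robbins and Monro (1951) gives at best the asymptotic variance $\sigma^2d^{-2}$, where $d=f'(\theta)$. Anbar (1973) and Abdelhamid (1973) lowered this to the information bound $d^{-2}I^{-1}$ by applying the score $-g'/g$ of the error density to the observations. Fabian (1973, Theorem 4.1) reached the bound with $g$ and $d$ unknown. He assumed $g$ symmetric, unimodal and continuously differentiable, with a mean and finite information $I$. A local asymptotic minimax property was added in Fabian (1983).

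For the location problem, which corresponds to a linear $f$ with known slope, Stone (1975) showed that symmetry is all that adaptation requires. The procedures of Lai and Robbins (1979), Polyak and Juditsky (1992) and Yu, Banerjee and Ritov (2025) adapt to $d$, but they do not estimate the score.

One reason for using a recursion is that little has to be remembered. Fabian's procedure works with the empirical distribution of all past observations, and he comments on the resulting loss of simplicity in his (5.5). We shall determine how much memory his conclusion really requires. Counting states rather than real numbers, and letting the rules depend on $n$, we find that *it can be obtained with a non-decreasing number $S_n$ of states if and only if $S_n/n\to\infty$.* Thus $\log_2n+b_n$ bits, the current iterate included, suffice exactly when $b_n\to\infty$.

The direct part, Theorem (4.1), also weakens the assumptions. The errors need no unimodality, density or moments, their distribution may vary with the level in a Hölder continuous way, and $f$ need be differentiable at $\theta$ only. Its ingredients are familiar.

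The converse, Theorem (4.4), is the harder part. It covers all procedures, and it holds when $f$ is linear, $0<\theta<1$, and both $d$ and a density $g$ with finite information are known. The rate $n^{-1/2}$ then requires $\liminf S_n/n>0$. Efficiency requires $S_n/n\to\infty$ unless the score has a lattice distribution. For normal or logistic errors, among others, the least asymptotic variance obtainable with $S_n\sim cn$ is
$$d^{-2}I^{-1}+(1+o(1))/(12c^2),\qquad c\to\infty .$$

Finite memory with time-dependent rules was studied by Cover (1969) and Roberts and Tooley (1970); Berg, Ordentlich and Shayevitz (2024) survey the subject. Two lines of work are closest to our converse. Leighton and Rivest (1986) proved that $S$ states estimate a Bernoulli parameter with mean square error at best of order $1/S$, but their rules may not depend on time. With time-dependent rules, detecting a bias $n^{-a}$ in $n$ tosses of a coin takes a number of states which grows like a power of $n$. This was shown by Braverman, Garg and Woodruff (2020) for $a=\frac12$ and by Braverman, Garg and Zamir (2021) for $a>\frac13$. These results do not concern the information bound, and we know of no earlier determination of the memory needed to attain it.

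Section 2 has the assumptions, Section 3 three lemmas, Section 4 the theorems, and Section 5 some comments.

**2. Assumptions and notation.** Convergence of random variables is almost sure unless another mode is named. "Eventually" means from some random index on. We write $[y]_K=(y\vee(-K))\wedge K$, and $C$ is a constant which may change from line to line. The normal law with variance zero is the unit mass at zero.

(2.1) DEFINITION. Let $S_1,S_2,\dots$ be positive integers. A *procedure with memory* $\{S_n\}$ starts in a fixed state $M_0$ and is, after $n$ observations, in a state $M_n\in\{1,\dots,S_n\}$. The level of the $n$th observation is a function of $(n,M_{n-1},\omega_n)$, where $\omega_n$ is a fresh uniform random number. The state $M_n$ is a function of these arguments and of the value observed. The estimate $\hat\theta_n$ is a function of $(n,M_n)$. All these functions are Borel.

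(2.2) ASSUMPTION. The Borel function $f$ has a derivative $d>0$ at $\theta$ and, for $0<\varepsilon<1$,
$$\inf\{f(x)\operatorname{sign}(x-\theta);\ \varepsilon<|x-\theta|<\varepsilon^{-1}\}>0 .$$

(2.3) ASSUMPTION. Given the past and the current random number, an observation at level $x$ is $f(x)+V$, where $V$ has a distribution $G_x$ which is symmetric about zero and measurable in $x$. The $G_x$ are tight as $x$ ranges over any bounded set. With $G=G_\theta$ and some $0<\gamma\le1$,
$$\Big|\int\phi\,dG_x-\int\phi\,dG\Big|\le C|x-\theta|^\gamma\quad\text{whenever } |\phi|\le1,\ |\phi'|\le1 .$$

We put $I(G)=\int(g'/g)^2dG$ if $G$ has an absolutely continuous density $g$, and $I(G)=\infty$ otherwise. Independent errors with any common symmetric distribution satisfy (2.3).

(2.4) ASSUMPTION (the linear case). Here $f(x)=d(x-\theta)$ with $d>0$ and $0<\theta<1$. The errors $V_n$ are independent of each other and of the random numbers. They have a common absolutely continuous density $g$ with information $I<\infty$. Procedures may depend on $d$ and $g$.

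Under (2.4) we put $s=-g'/g$, $J=d^2I$ and $T_n=n^{1/2}(\hat\theta_n-\theta)$. The *span* $\ell$ is the largest number such that $s(V_1)$ is concentrated on a translate of $\ell\mathbb Z$; if there is no such positive number, $\ell=0$. Bold $\mathbf P$ and $\mathbf E$ include integration over $\theta\in(0,1)$. The *asymptotic risk* of a procedure is
$$v=\lim_{K\to\infty}\limsup_{n\to\infty}\mathbf E(T_n^2\wedge K^2).$$
If $T_n$ is asymptotically normal $(0,v_0)$ for every $\theta$, then $v=v_0$.

(2.5) KNOWN RESULTS. We use the following facts.

(a) $1/I(G)$ is the infimum of $\int\psi^2dG/(\int\psi'dG)^2$ over compactly supported $C^1$ functions with $\int\psi'dG\ne0$ (Huber (1964), Theorem 3). For symmetric $G$ odd functions suffice, since passing to the odd part does not increase the ratio.

(b) Let $A_n,B_n,D_n\ge0$ be adapted to $\{\mathscr F_n\}$, with $E_{\mathscr F_n}A_{n+1}\le A_n+B_n-D_n$ and $\sum B_n<\infty$. Then $A_n$ has a finite limit and $\sum D_n<\infty$ (Robbins and Siegmund (1971)). It is enough that the inequality hold eventually, since its defect can be added to $B_n$.

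(c) If martingale differences are bounded by $C\log(n+1)$ and their conditional variances tend to a constant $v_0$, then their $n$th sum divided by $n^{1/2}$ is asymptotically normal $(0,v_0)$ (Hall and Heyde (1980), Corollary 3.1).

(d) Let $\nu$ have mean zero and variance $J\in(0,\infty)$. Write $\nu^t$ for its convolution powers and $\varphi_t$ for the normal $(0,tJ)$ density. Let $\rho$ be the uniform density on an interval whose length is the span of $\nu$, or is arbitrary if $\nu$ is not lattice. Then $t^{1/2}\sup|\rho*\nu^t-\varphi_t|\to0$ (Ibragimov and Linnik (1971), Chapter 4; Stone (1965)). Hence $\nu^t$ gives mass at most $Ct^{-1/2}$ to every unit interval, and
$$\|\rho*\nu^t-\varphi_t\|_1\to0. \tag{1}$$
If $\nu$ has a density, (1) also holds with that density as $\rho$ (Prokhorov's theorem, in the same chapter).

**3. Preliminary results on convergence and on the loss of information.** The first lemma is a variant of the limit theorem of Fabian (1968) which allows for projection and rounding.

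(3.1) LEMMA. *Let $X_n$ be adapted to increasing $\sigma$-algebras $\mathscr F_n$ and*
$$X_{n+1}=\Pi_n(X_n-n^{-1}H_n)+n^{-1}r_n, \tag{1}$$
*where $\Pi_n$ is the projection on an $\mathscr F_n$-measurable closed interval which eventually contains $\theta\pm n^{-1/5}$. Let $H_n,r_n$ be $\mathscr F_{n+1}$-measurable and bounded by $C\log(n+1)$, with $E(r_n\mid\mathscr F_n,H_n)=0$ and $\sum_{i\le n}Er_i^2=o(n)$. Suppose that, with adapted $\kappa_n$ and a constant $v_0$,*
$$E_{\mathscr F_n}H_n=\kappa_n(X_n-\theta),\qquad\kappa_n\to1,\qquad \operatorname{Var}_{\mathscr F_n}H_n\to v_0 .$$
*Then $X_n\to\theta$ and $n^{1/2}(X_n-\theta)$ is asymptotically normal $(0,v_0)$.*

PROOF. Let $\theta=0$. Whenever the interval contains $0$,
$$E_{\mathscr F_n}X_{n+1}^2\le(1-\kappa_n/n)^2X_n^2+Cn^{-2}\log^2(n+1). \tag{2}$$
By (2.5.b) applied to $n^{1/2}X_n^2$, we have $X_n=O(n^{-1/4})$. So the projection eventually has no effect.

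Put $\zeta_n=r_n-(H_n-\kappa_nX_n)1\{\operatorname{Var}_{\mathscr F_n}H_n\le v_0+1\}$ and $\Delta_n=\sum_{i\le n}\zeta_i$. Then $E\Delta_n^2\le Cn$, and $n^{-1/2}\Delta_n$ is asymptotically normal $(0,v_0)$ by (2.5.c). For $R_n=nX_{n+1}-\Delta_n$ we have eventually
$$R_n=R_{n-1}+(1-\kappa_n)(R_{n-1}+\Delta_{n-1})/(n-1).$$
Hence, for any $0<\varepsilon<\frac14$, eventually
$$n^{-1/4}|R_n|\le(n-1)^{-1/4}|R_{n-1}|+\varepsilon n^{-5/4}|\Delta_{n-1}| .$$
Summation gives $n^{-1/2}|R_n|\le o(1)+\varepsilon n^{-1/4}\sum_{i\le n}i^{-5/4}|\Delta_{i-1}|$. The coefficient of $\varepsilon$ has bounded expectation, so $n^{-1/2}R_n\to0$ in probability. ∎

(3.2) THE SCORE OF THE STATE. For the rest of this section suppose (2.4), and fix $\theta$ and a procedure. Subtracting $d$ times the level from the $t$th observation leaves $V_t-d\theta$. Thus $M_t$ is a function of $M_{t-1}$, $\omega_t$ and $V_t-d\theta$, and this function does not involve $\theta$.

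The scores $\xi_t=-d\,s(V_t)$ are independent, with a common law $\nu$ of mean zero and variance $J$. Put $Z_0=0$ and
$$Z_t=E(\xi_1+\dots+\xi_t\mid M_t)=z_t(\theta,M_t).$$
Since $g'$ is integrable, translation of $g$ is continuously differentiable in $L_1$. Therefore, for every state $j$,
$$\frac{\partial}{\partial\theta}P_\theta(M_t=j)=z_t(\theta,j)P_\theta(M_t=j), \tag{1}$$
where $z_t=0$ at states of probability zero. Conditioning first on $(M_{t-1},\omega_t,V_t)$ gives
$$Z_{t-1}+\xi_t=Z_t+e_t,\qquad E(e_t\mid M_t)=0,\qquad EZ_n^2=nJ-\sum_{t\le n}Ee_t^2 . \tag{2}$$
So $Ee_t^2$ is the information lost at step $t$.

We use the potentials $u_t(x)=E|x-Z_t|$, familiar from embedding problems (Chacon and Walsh (1976)). For a variable $U$ with mean zero, $E|x-U|-|x|$ is nonnegative and has integral $EU^2$. Thus $w(x)=E|x-\xi_1|-|x|$ has integral $J$. By (2) and Jensen's inequality,
$$L_t=u_{t-1}*\nu-u_t\ge0,\qquad\int L_t=Ee_t^2 . \tag{3}$$

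The next lemma shows that $Z_n$ cannot grow quickly on few states. Braverman, Garg and Zamir (2021) follow the performance of tests step by step for a similar purpose. The comparison with parabolas is borrowed from the Alexandrov–Bakelman–Pucci method (see Caffarelli and Cabré (1995)).

(3.3) LEMMA. *For all $R,a>0$ and all sets of states $A_0,\dots,A_{n-1}$,*
$$\tfrac12\big((E|Z_n|-\tfrac12R)^+\big)^2\le\sum_{t=0}^{n-1}\Big\{\frac{aJ}{R}\operatorname{card}A_t+JP(M_t\notin A_t)+\int_{|x|>a}w\Big\}.$$

PROOF. Put $\bar u_t(y)=\sup_x\{u_t(y+x)-x^2/(2R)\}$. From (3.2.3) we get $\bar u_{t+1}\le\bar u_t*\nu$. Also
$$u_{t+1}(y+x)\le Eu_t(y+x-\xi_1)\le\bar u_t(y)+E(x-\xi_1)^2/(2R),$$
so that $\bar u_{t+1}\le\bar u_t+J/(2R)$.

Number the states at time $t$ in increasing order of $z_t$, and let $p_1,p_2,\dots$ be their probabilities. Then $u_t$ is a maximum of finitely many functions $\alpha+\beta y$. Their slopes are of the form $-1+2(p_1+\dots+p_j)$, $j\ge0$, and include $\pm1$. The function $\bar u_t$ is the maximum of the functions $\alpha+\beta y+R\beta^2/2$, which have the same slopes. Consequently
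$$\bar u_t(y)=\text{const}+\sum_jp_j|y-y_j|$$
for some points $y_j$, not necessarily distinct. Our two inequalities now give
$$\bar u_{t+1}(y)-\bar u_t(y)\le\min\Big\{J/(2R),\ \sum_jp_jw(y-y_j)\Big\}.$$
Use the first bound within distance $a$ of the points $y_j$, $j\in A_t$, and the second elsewhere. The integral of the minimum is then at most the $t$th term in the assertion.

Finally, $\bar u_0(y)=|y|+R/2$, $\bar u_n\ge\bar u_0$ and $\bar u_n(y)\ge E|Z_n|-|y|$. So $\int(\bar u_n-\bar u_0)\ge\int(E|Z_n|-R/2-2|y|)^+dy$, which is the left side of the assertion. ∎

The last lemma says that if little information is lost, then the law $\mu_t$ of $Z_t$ obeys a local limit theorem at most times. The proof uses a decomposition in the manner of Calderón and Zygmund (1952), produced by a form of the filling scheme of Chacon and Ornstein (1960), that is, by partial balayage. No novelty is claimed for these devices.

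(3.4) LEMMA. *Let a density $\rho$ satisfy (2.5.1) and let $\eta>0$. There is a $C_\eta$, depending only on $\eta$, $\rho$ and $\nu$, such that for all $n$*
$$\sum_{t=1}^n\|\rho*\mu_t-\varphi_t\|_1\le\eta n+C_\eta\Big(1+\sum_{t=1}^nEe_t^2\Big).$$

PROOF. (i) We first construct a special smoothing density. Let $\sigma$ be the law of $\xi_1-\xi_2$ restricted to a bounded interval, so large that $\int z^2d\sigma>0$. Let $\chi$ be the indicator of $[-\frac12,\frac12]$. Let $\beta$ be the probability density proportional to the convolution of $\chi$ with $x\mapsto\int(|z|-|x|)^+\sigma(dz)$. Both $\beta$ and its weak derivative $\beta''$ are bounded and have compact support. Since
$$0\le\int(1-\cos\lambda z)\,\sigma(dz)\le1-|\hat\nu(\lambda)|^2,$$
the Fourier transforms satisfy
$$|\widehat{\beta''}|\le C(1-|\hat\nu|)\,|\hat\chi| . \tag{1}$$
Put $F_t=\beta*(\nu^t-\mu_t)$. We shall show that if $\sum_{t\le n}Ee_t^2\le\varepsilon n$ with $\varepsilon>0$, then
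$$\sum_{t\le n}\|F_t\|_1\le C\varepsilon^{2/5}n . \tag{2}$$
We may suppose $\varepsilon<1$.

(ii) The functions $D_t(x)=E|x-\xi_1-\dots-\xi_t|-u_t(x)$ satisfy
$$D_0=0,\qquad D_t=D_{t-1}*\nu+L_t,\qquad\beta''*D_t=2F_t .$$
Define nonnegative functions $B_t$ and $W_t$ recursively. Let $W_0=0$ and $Q_t=W_{t-1}*\nu+L_t$. On each cell $[i,i+1)$, $i\in\mathbb Z$, let $B_t=Q_t$ if the integral of $Q_t$ over the cell is at most $n^{-1/2}$. On any other cell let $B_t$ be the multiple of $Q_t$ which has integral $n^{-1/2}$ there. Put $W_t=Q_t-B_t$.

By (3.2.3), $\sum_{t\le n}\int B_t\le\varepsilon n$. So there are at most $\varepsilon n^{3/2}$ pairs of a time $t\le n$ and a cell on which $W_t$ does not vanish. Hence $\beta''*W_t=0$ outside a set $N_t$, and the Lebesgue measures satisfy
$$\sum_{t\le n}|N_t|\le C\varepsilon n^{3/2}. \tag{3}$$

Next, $D_t-W_t=\sum_{i\le t}B_i*\nu^{t-i}$. For $\Gamma_t=\beta''*(D_t-W_t)$, inequality (1) gives
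$$|\hat\Gamma_t|\le C\sum_{i\le t}(1-|\hat\nu|)\,|\hat\nu|^{t-i}\,|\widehat{\chi*B_i}| .$$
At each frequency this is a convolution in time with weights of sum at most one. We also have $0\le\chi*B_i\le2n^{-1/2}$. Young's inequality and Plancherel's identity yield
$$\sum_{t\le n}\|\Gamma_t\|_2^2\le C\sum_{t\le n}\|\chi*B_t\|_2^2\le C\varepsilon n^{1/2}. \tag{4}$$

(iii) Since $\int F_t=0$, we have $\|F_t\|_1=2\int F_t^+$. Moreover $F_t^+\le\beta*\nu^t\le Ct^{-1/2}$ by (2.5.d), and $2F_t=\Gamma_t$ outside $N_t$. Integrate separately over $N_t$, over the rest of $\{|x|\le Kn^{1/2}\}$, and over $\{|x|>Kn^{1/2}\}$. The inequalities of Schwarz and Chebyshev give, for $t\le n$,
$$\|F_t\|_1\le C\big(t^{-1/2}|N_t|+K^{1/2}n^{1/4}\|\Gamma_t\|_2+K^{-2}\big).$$
Use this for $t\ge\delta n$, and $\|F_t\|_1\le2$ for the other $t$. By (3) and (4),
$$n^{-1}\sum_{t\le n}\|F_t\|_1\le2\delta+C\big(\varepsilon\delta^{-1/2}+(K\varepsilon)^{1/2}+K^{-2}\big).$$
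The choice $\delta=\varepsilon^{2/5}$, $K=\varepsilon^{-1/5}$ proves (2).

(iv) By (2.5.1) there is an $m$ such that $\rho_m=\rho*\nu^m$ satisfies $\|\rho_m*\beta-\rho_m\|_1\le\eta$ and $\|\rho_m*\nu^t-\varphi_{t+m}\|_1\le\eta$ for all $t\ge0$. Hence
$$\|\rho_m*\mu_t-\varphi_{t+m}\|_1\le3\eta+\|F_t\|_1 .$$
By continuity of translation, $\|\rho(\cdot-x)-\rho\|_1\le\eta+C_\eta x^2$ for all $x$. The variable $Z_t+\xi_{t+1}+\dots+\xi_{t+m}$ has law $\mu_t*\nu^m$ and differs from $Z_{t+m}$ by $e_{t+1}+\dots+e_{t+m}$. Therefore
$$\|\rho*\mu_{t+m}-\rho_m*\mu_t\|_1\le\eta+C_\eta m\sum_{i=t+1}^{t+m}Ee_i^2 .$$
Add the last two displays and sum over $t\le n-m$. The first $m$ terms of the assertion contribute at most $2m$. Now (2) and $C\varepsilon^{2/5}\le\eta+C_\eta\varepsilon$ give the assertion with $5\eta$ in place of $\eta$. ∎

**4. The main results.**

(4.1) THEOREM. *Let $S_n/n\to\infty$. The procedure (4.2), which does not depend on $f$ or on the distributions $G_x$, has memory $\{S_n\}$. Under Assumptions (2.2) and (2.3) its levels and its estimates converge to $\theta$, and*
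$$n^{1/2}(\hat\theta_n-\theta)\ \text{ is asymptotically normal }\ (0,\ d^{-2}I^{-1}(G)).$$
*Here $n$ counts all observations, and the variance is zero if $I(G)=\infty$.*

(4.2) THE PROCEDURE. A Robbins–Monro recursion is interrupted, rarely, by calibrations $k=1,2,\dots$.

(a) *Calibration $k$.* There is a pilot value $\theta_k$, with $\theta_1=0$. Take $k^7$ observations at each of the levels $\theta_k$, $\theta_k+k^{-1}$ and $\theta_k-k^{-1}$. For each observation $Y$ record a nearest multiple of $k^{-3}$ to $[Y]_k$. Write $\mathsf A_k^0,\mathsf A_k^+,\mathsf A_k^-$ for averages over the three groups of recorded values. The first $k$ calibrations have at most
$$K_k=\prod_{i\le k}(2i^4+1)^{3i^7}$$
possible records.

Let $m_k$ be the mean of the first group. Put $\theta_{k+1}=\theta_k-k^{-1}\operatorname{sign}m_k$ if $|m_k|>k^{-2}$, and $\theta_{k+1}=\theta_k$ otherwise.

(b) *The functions $h_k$.* Fix odd, compactly supported $C^2$ functions $\psi_1,\psi_2,\dots$ which are dense, for the norm $\sup|\psi|+\sup|\psi'|$, among the odd, compactly supported $C^1$ functions. Let $\Psi_k$ consist of those $\psi_j$, $j\le k$, which vanish outside $[-k,k]$ and have $|\psi_j|,|\psi_j'|,|\psi_j''|\le\log k$. Put
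$$a_k(\psi)=\mathsf A_k^0\psi^2,\qquad b_k(\psi)=\tfrac12k(\mathsf A_k^+\psi-\mathsf A_k^-\psi).$$
Among the $\psi\in\Psi_k$ with $b_k(\psi)\ge1$ take the first which minimizes $a_k/b_k^2$, and let $h_k=\psi/b_k(\psi)$. If there is none, let $h_k=0$. (Selection by estimated variance is an idea of Jaeckel (1971).)

(c) *The schedule.* Choose integers $n_1<n_2<\cdots$ such that $n_k\ge e^k$ and $S_t\ge9K_kt$ for all $t\ge n_k$. Calibration $k$ is made just before step $n_k$ of the recursion.

(d) *The recursion.* At step $n$ observe $Y_n$ at level $X_n$. Let $X_n=0$ for $n\le n_1$. For $n_k\le n<n_{k+1}$, project
$$X_n-n^{-1}h_k(Y_n)$$
on $[\theta_k-3k^{-1},\theta_k+3k^{-1}]$. Obtain $X_{n+1}$ by rounding the result at random, without bias, to one of the two neighboring multiples of $(kn)^{-1}$ (cf. Forsythe (1959)). The estimate is always the latest iterate.

(4.3) PROOF OF THEOREM (4.1). (i) The state consists of the record and the latest iterate. Before the first calibration there is one state. Suppose that $t$ observations have been made and $k\ge1$ calibrations begun, so that $t\ge n_k$. Given the record, the latest iterate has at most $6t+3$ possible values. So there are at most $9K_kt\le S_t$ states.

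(ii) Calibration $k$ uses at most $3k+1$ averages, each of $k^7$ conditionally independent terms bounded by $k$. By Hoeffding's inequality, each deviates from its conditional mean by more than $k^{-2}/2$ with probability at most $2e^{-k/8}$. The rounding changes the terms by $O(k^{-3}\log^2k)$, and $\psi([Y]_k)=\psi(Y)$ for $\psi\in\Psi_k$. So eventually all the averages are within $k^{-2}$ of the conditional means of $[Y]_k$, $\psi(Y)$ and $\psi^2(Y)$, respectively.

By symmetry, the mean of $[Y]_k$ at level $x$ is
$$\int_0^{f(x)}G_x\{y;\ |y+u|<k\}\,du. \tag{1}$$
This is zero or has the sign of $x-\theta$. Thus eventually the pilot moves only in the direction of $\theta$, and it is therefore bounded.

On any bounded set, tightness and (2.2) show that for large $k$ the absolute value of (1) is at least $\frac12(|f(x)|\wedge1)\ge b|x-\theta|$, with some $b>0$. So eventually the pilot does move whenever $|\theta_k-\theta|\ge k^{-1}$, and
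$$|\theta_{k+1}-\theta|\le(|\theta_k-\theta|-k^{-1})\vee k^{-1}.$$
As $\sum k^{-1}=\infty$, the inequality
$$|\theta_k-\theta|\le2k^{-1} \tag{2}$$
holds for some large $k$, and then by induction for all later $k$. Hence $X_n-\theta=O(k^{-1})$ for $n_k\le n<n_{k+1}$, and all levels converge to $\theta$.

(iii) Let $\psi$ be odd, with $|\psi|,|\psi'|,|\psi''|\le\log k$, and let $x-\theta=O(k^{-1})$. Since $\int\psi\,dG_x=0$, Taylor's formula and (2.3) give, uniformly in $\psi$,
$$\int\psi(f(x)+y)\,G_x(dy)=f(x)\Big\{\int\psi'dG+O(k^{-\gamma}\log k)\Big\}, \tag{3}$$
$$\int\psi^2(f(x)+y)\,G_x(dy)=\int\psi^2dG+O(k^{-\gamma}\log^2k). \tag{4}$$
By (2) and differentiability at $\theta$,
$$d_k=\tfrac12k\{f(\theta_k+k^{-1})-f(\theta_k-k^{-1})\}\to d .$$
So, uniformly on $\Psi_k$,
$$a_k(\psi)=\int\psi^2dG+o(1),\qquad b_k(\psi)=d_k\int\psi'dG+o(1).$$

Every $\psi_j$ with $d\int\psi_j'dG>1$ is eventually a candidate in (4.2.b), and such $\psi_j$ exist. The selected function has $b_k\ge1$, so $\int h_k'dG\to d^{-1}$. By minimality, for each such $\psi_j$,
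$$\limsup\int h_k^2dG\le\int\psi_j^2dG\Big/\Big(d\int\psi_j'dG\Big)^2 .$$
The ratio is unchanged by scaling. By denseness and (2.5.a), its infimum over these $j$ is $v_0=d^{-2}I^{-1}(G)$. Also $\liminf\int h_k^2dG\ge v_0$ by (2.5.a). Thus $\int h_k^2dG\to v_0$.

(iv) Let $\mathscr F_n$ be the past before step $n$. The recursion has the form (3.1.1), with $H_n=h_k(Y_n)$, $|H_n|\le\log k$, $|r_n|\le k^{-1}$ and $k\le\log n$. By (2) the interval eventually contains $\theta\pm k^{-1}$. Formulas (3) and (4) with $\psi=h_k$ give $\kappa_n\to1$ and $\operatorname{Var}_{\mathscr F_n}H_n\to v_0$. So Lemma (3.1) applies. The calibrations before step $n$ use at most $3(\log n)^8$ observations, and counting them does not change the limit. ∎

(4.4) THEOREM. *Suppose Assumption (2.4) holds, and consider any procedure with non-decreasing memory $\{S_n\}$. Its asymptotic risk satisfies $v\ge J^{-1}$. Moreover:*

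(a) *If $T_n$ is bounded in probability for every $\theta$, then $\liminf S_n/n>0$.*

(b) *If $v=J^{-1}$, then $\liminf S_n/n\ge dI/\ell$. In particular $S_n/n\to\infty$ if $\ell=0$.*

(c) *Let $s(V_1)$ have a density. For every $\delta>0$ there is a $c_0$, depending only on $\delta,d,g$, such that $c\ge c_0$ and $\limsup S_n/n\le c$ imply*
$$v\ge J^{-1}+(1-\delta)/(12c^2).$$

(4.5) PROOF OF THEOREM (4.4). (i) We start as in the van Trees inequality (see Gill and Levit (1995)). By (3.2.1), the function $\theta\mapsto E_\theta[T_n]_K$ is absolutely continuous. Its derivative is, almost everywhere, $E_\theta Z_n[T_n]_K-n^{1/2}P_\theta(|T_n|<K)$. Integration over $(0,1)$ gives
$$\big|n^{-1/2}\mathbf EZ_n[T_n]_K-\mathbf P(|T_n|<K)\big|\le2Kn^{-1/2}. \tag{1}$$

(ii) Under the hypothesis of (a), $\sup_t\mathbf P(|T_t|>K)\to0$ as $K\to\infty$, by dominated convergence. So (1) gives $\mathbf E|Z_n|\ge bn^{1/2}$ for some $b>0$ and all large $n$.

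Apply Lemma (3.3) at each $\theta$ with $R=bn^{1/2}$, $A_0=\emptyset$ and
$$A_t=\{j;\ |\hat\theta_t(j)-\theta|\le Kt^{-1/2}\}.$$
We have $\int_0^1\operatorname{card}A_t\,d\theta\le2KS_tt^{-1/2}$. Integrating and using Jensen's inequality, we get
$$\frac{b^2n}{8}\le\frac{4aJK}{b}S_n+J+n\Big\{J\sup_t\mathbf P(|T_t|>K)+\int_{|x|>a}w\Big\}.$$
Choose $K$ and $a$ so that the expression in braces is less than $b^2/16$. This proves (a).

(iii) From now on we may assume $v<\infty$. Put $\varepsilon=J^2(v-J^{-1})$. By (1) and (3.2.2),
$$\mathbf E(n^{-1/2}Z_n-J[T_n]_K)^2+\frac1n\sum_{t\le n}\mathbf Ee_t^2=J-2J\,\mathbf P(|T_n|<K)+J^2\mathbf E[T_n]_K^2+o(1).$$
Since $\limsup\mathbf P(|T_n|\ge K)\le vK^{-2}$, the upper limit of the right side is at most $\varepsilon+2JvK^{-2}$. Let $K\to\infty$. We obtain $\varepsilon\ge0$, that is $v\ge J^{-1}$, and for every $\eta>0$
$$\limsup\frac1n\sum_{t\le n}\mathbf Ee_t^2\le\varepsilon,\qquad\limsup\mathbf P(|n^{-1/2}Z_n-JT_n|>\eta)\le\varepsilon\eta^{-2}. \tag{2}$$

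(iv) We now count states. Fix $\eta,r>0$ and let $t\ge(r/\eta)^2$. Call a state $j$ regular at $\theta$ if
$$|t^{-1/2}z_t(\theta,j)-Jt^{1/2}(\hat\theta_t(j)-\theta)|\le\eta .$$
The function $\varphi^*(x)=\sup\{\varphi_1(y);\ |y-x|\le2\eta\}$ has integral $1+4\eta\varphi_1(0)$. For a regular state, the interval $z_t(\theta,j)\pm r$ has normal $(0,tJ)$ probability at most
$$2rt^{-1/2}\varphi^*\big(Jt^{1/2}(\hat\theta_t(j)-\theta)\big).$$
Sum this over $j$ and integrate over $\theta$. It follows that any variable $U_t$ with a density $p_{t,\theta}$ under $P_\theta$ satisfies
$$\mathbf P(|U_t-Z_t|\le r)\le\alpha_t+(1+4\eta\varphi_1(0))\frac{2rS_t}{Jt}, \tag{3}$$
where
$$\alpha_t=\mathbf P(|t^{-1/2}Z_t-JT_t|>\eta)+\int_0^1\|p_{t,\theta}-\varphi_t\|_1\,d\theta .$$
Suppose $p_{t,\theta}$ is $\rho*\mu_t$ or $\rho*\mu_{t-1}$, with $\rho$ as in (2.5.1). Then (2), Lemma (3.4) and $\|\varphi_t-\varphi_{t-1}\|_1\to0$ give, for every $\eta'>0$,
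$$\limsup\frac1n\sum_{t\le n}\alpha_t\le\varepsilon\eta^{-2}+\eta'+C_{\eta'}\varepsilon . \tag{4}$$

(v) In (b) we have $\varepsilon=0$. Let $2r=d\ell$, which is the span of $\nu$; if $\ell=0$, let $r>0$ be arbitrary. Let $U_t$ be $Z_t$ plus an independent variable uniform on $[-r,r]$. The left side of (3) is then one.

By (4), $n^{-1}\sum_{t\le n}\alpha_t\to0$. So there are $t_n\le n$ with $t_n/n\to1$ and $\alpha_{t_n}\to0$. Use (3) at $t_n$, note that $S_n\ge S_{t_n}$, and let $\eta\to0$. We obtain $\liminf S_n/n\ge J/(2r)$, which proves (b).

(vi) In (c) take $U_t=Z_{t-1}+\xi_t$. Then $\rho$ is the density of $\nu$ and $U_t-Z_t=e_t$. Let $0<\tau<1$. By (3) and (4) there is an $\varepsilon_0>0$, depending only on $\tau,d,g$, such that $\varepsilon\le\varepsilon_0$ implies, for every $r>0$,
$$\limsup\frac1n\sum_{t\le n}\mathbf P(|e_t|\le r)\le\tau+(1+\tau)\frac{2rc}{J}.$$
By (2) and Fatou's lemma we then have
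$$\varepsilon\ge\int_0^\infty2r\Big(1-\tau-(1+\tau)\frac{2rc}{J}\Big)^+dr=\frac{(1-\tau)^3}{(1+\tau)^2}\,\frac{J^2}{12c^2}.$$
If $\varepsilon>\varepsilon_0$, the same bound holds as soon as $12c^2\ge J^2/\varepsilon_0$. Taking $\tau$ small proves (c). ∎

(4.6) COROLLARY. *For non-decreasing $S_n$, a procedure with the properties stated in Theorem (4.1) exists if and only if $S_n/n\to\infty$.*

This follows from (4.1) and from (4.4.b) with normal errors. We show next that no part of Theorem (4.4) can be improved in general.

(4.7) THEOREM. *Suppose Assumption (2.4) holds with a symmetric $g$. In each of the following cases there is a procedure with $S_n\sim cn$ for which $T_n$ is asymptotically normal $(0,v)$ for every $\theta$:*

(a) *$c>0$ is any sufficiently small number, and $v$ is finite;*

(b) *$g(y)=\frac12e^{-|y|}$, $c=dI/\ell=d/2$, and $v=J^{-1}$;*

(c) *$g$ is log-concave, $s(V_1)$ has a density, $c$ is large, and $v=J^{-1}+(1+o(1))/(12c^2)$ as $c\to\infty$.*

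PROOF. (i) Expectations of functions refer here to $g$. Let $q$ be bounded and non-decreasing, with values in a translate of $c^{-1}\mathbb Z$, and let
$$Eq=0,\qquad d\,E(qs)=1. \tag{1}$$
We construct a procedure with $S_n\sim cn$ and $v=Eq^2$.

Put $N_n=\lceil n^{1/2}\rceil^2$ and $X_1=0$. Suppose $X_n$ lies in a nonrandom translate of $(cN_n)^{-1}\mathbb Z$. Then $X_n-q(Y_n)/N_n$ lies in another such translate. Project it on the shortest interval which contains $[0,1]$ and has its ends in this translate. If $N_{n+1}\ne N_n$, round the result at random, without bias, to $(cN_{n+1})^{-1}\mathbb Z$. This defines $X_{n+1}$, which is both state and estimate and has at most $cN_{n+1}+C$ values.

The recursion has the form (3.1.1) with $H_n=nq(Y_n)/N_n$. The $r_n$ are bounded and vanish unless $n$ is a square. The function $\Phi(x)=\int q(y)g(y-d\cdot x)\,dy$ is bounded and non-decreasing, with $\Phi(0)=0$ and $\Phi'(0)=1$. So the $\kappa_n$ lie between two positive constants, and (3.1.2) with (2.5.b) gives $X_n\to\theta$. Then $\kappa_n\to1$ and $\operatorname{Var}_{\mathscr F_n}H_n\to Eq^2$, so Lemma (3.1) applies.

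(ii) For (a), let $c\le2d\max g$ and choose $y_0\ge0$ with $2d\,g(y_0)=c$. Take $q(y)=c^{-1}\operatorname{sign}y$ for $|y|>y_0$, and $q(y)=0$ otherwise.

For (b), take $q=d^{-1}$ on $[0,\infty)$ and $q=-d^{-1}$ elsewhere. This gives the up-and-down rule of Dixon and Mood (1948) with a decreasing step.

(iii) For (c), let $\psi$ be a non-decreasing version of $s/(dI)$, equal to $\pm\infty$ outside the support of $g$. Then $E\psi^2=J^{-1}$, and the second condition in (1) reads $Eq\psi=E\psi^2$. Choose $K\ge c$ with $E((2|\psi|-K)^+)^2\le c^{-3}$. For $\frac12\le a\le2$ let $q_a$ be $[a\psi]_K$ rounded to the nearest multiple of $c^{-1}$. By symmetry $Eq_a=0$.

Since $\psi(V_1)$ has a density, the fractional part of $u\psi(V_1)$ is asymptotically uniform as $u\to\infty$. Hence, uniformly in $a$,
$$E(q_a-a\psi)^2=(1+o(1))/(12c^2).$$
Thus $Eq_a\psi=aE\psi^2+O(c^{-1})$. The left side is continuous in $a$, so for large $c$ some $q=q_a$ satisfies (1). Then $q-\psi$ is orthogonal to $\psi$, and
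$$Eq^2=J^{-1}+E(q-\psi)^2\le J^{-1}+E(q-a\psi)^2 .$$
The matching lower bound is (4.4.c). ∎

**5. Remarks and comments.**

(5.1) ON ASSUMPTIONS (2.2) AND (2.3). Every pair $f,g$ admitted in Fabian (1973) satisfies them, with $G_x=G$. The sampling schemes differ in one respect. Fabian estimates $d$ from auxiliary variables subject only to moment conditions, whereas our calibrations use ordinary observations, subject to (2.3).

(5.2) ON DEFINITION (2.1). We count everything that is carried from one observation to the next and depends on the data. We do not count the index $n$, the fixed rules, or the working space used within a single update. An efficient estimate of $\theta\in(0,1)$ stays efficient when rounded to a mesh $o(n^{-1/2})$, so it can be written down in little more than $\frac12\log_2n$ bits. By Theorem (4.4), updating it takes twice as many. By Theorem (4.1), when $\ell=0$ ignorance of $d$ and of a symmetric $g$ does not change the condition on $S_n$.

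(5.3) ON RANDOMIZATION. It can be avoided if $G_x=G$ and $I(G)<\infty$, as in Fabian's theorem. In (4.2.d) use as the mesh the largest power of $2$ not exceeding $(kn)^{-1}$, so that the grids are nested. Round the increment $n^{-1}h_k(Y_n)$ toward zero, and move the ends of the interval outward to the grid. Replace $9$ by $15$ in (4.2.c).

Then $r_n=0$, and $H_n$ differs from $h_k(Y_n)$ by an odd function of $Y_n$ bounded by $k^{-1}$. This changes the conditional mean by at most $k^{-1}\|g'\|_1|f(X_n)|$ and the conditional variance by $o(1)$. So (4.3) applies as before.

(5.4) COMPUTATIONAL ASPECTS. Between calibrations, a step consists of one function evaluation, one projection and one rounding. The calibrations were designed for a short proof, and Theorem (4.1) says nothing about the speed of approach to the limit. We have not found the least risk for a fixed $c$ in general. The constants in Theorem (4.7) are attained only with $d$ and $g$ known.
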